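# Selecting high-density observations: the exact price of not knowing a smooth density

Claude

*Autonomous unpublished manuscript*

## Abstract

The in-sample mode of $n$ observations is the one at which their density $f$ is largest. We study a many-point version of this problem. Without knowing $f$, we must select $m$ observations whose joint law is close, in total variation, to that of an i.i.d. sample from the density proportional to $f^\gamma$ on a given cube in $\mathbb R^d$. When $f$ is known, rejection sampling does this. For fixed $\gamma>1$, and $f$ bounded below and Hölder of order $s>d/2$ on the cube, we prove that not knowing $f$ asymptotically divides the number of obtainable points by exactly $\gamma^2$. If $s\le d/2$, no positive fraction of the sample can be obtained uniformly. The sharp constant is found for every target given by a smooth positive function of $x$ and $f(x)$. In particular, for a prescribed smooth positive target and $s>d/2$, not knowing $f$ costs nothing. For a density with three derivatives and a unique nondegenerate interior mode, in any dimension, letting $\gamma$ grow yields observations that are asymptotically an i.i.d. Gaussian sample centred at the true mode.

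## 1 Introduction

Finding the observations that lie where a density is high is a basic step in mode estimation, clustering and outlier removal. It is usually done by estimating the density and then filtering the sample, so that the selected points inherit the error of the estimate. This work asks whether that error can be avoided, and at what cost.

Let $X_1,\dots,X_n$ be i.i.d. with unknown density $f$ on $\mathbb R^d$. Fonseca, Junca and Avella study the problem

$$J_n:=\max_{i=1,\dots,n}f(X_i).\tag{1}$$

They observe that their estimator selects good points at bandwidths far too small for estimating $f$. They conjecture that accuracy can be gained by treating selection directly, without asking for a density estimate.

We test this principle on a more demanding form of (1). We replace the maximum by a soft maximum, namely the density proportional to $f^\gamma$, and ask for many observations at once. No test, even one that knows $f$, should distinguish them from an i.i.d. sample of the target.

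More generally, let the target on a cube be $g\propto\Phi(x,f(x))$, and let $e=\partial\log\Phi/\partial\log f$ be its *elasticity*. Someone who knows $f$ obtains about $n/\sup(g/f)$ points by rejection sampling. We show that the corresponding number for someone who does not is

$$m^*(f)=\frac{n}{\sup_x\ \dfrac{g(x)}{f(x)}\,\max\{1,e(x)^2\}}.\tag{2}$$

For $f$ bounded below and Hölder of order $s$ on the cube, and $\Phi$ smooth and positive, the contributions are the following.

- If $s>d/2$, we construct a rule that selects any $m\le(1-\kappa)m^*(f)$ observations with vanishing joint error, for any fixed $\kappa>0$. No rule can select $(1+\kappa)m^*(f)$ uniformly near $f$.
- Unless $e\equiv1$, no positive fraction of the sample can be selected uniformly when $s\le d/2$. For every $s$, the same failure occurs for rejection sampling with a density estimated from a separate part of the sample.
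- Near a quadratic mode, with $s\ge2$ and $s>d/2$, formula (2) remains sharp for $\gamma\le n^\beta$ with $\beta<2/(2s+d)$. With $s=3$, in any dimension, the rule reduces inference on the mode to inference on a Gaussian mean.

The results are asymptotic. They concern a new rule, not the particular estimator of Fonseca, Junca and Avella.

### 1.1 Related literature

Kernel estimation of the mode goes back to Parzen (1962). Tsybakov (1990) obtained the minimax rates, and Dasgupta and Kpotufe (2014) analysed the in-sample nearest neighbour estimator. Powers of $f$ were used as a route to the mode by Grenander (1965). On the line, the closest pair of observations has limiting density proportional to $f^2$ (see Bayramoglu, 2026), which gives one approximate draw.

Subsampling with weights computed from a density estimate is used for clustering (Kollios et al., 2003) and to obtain uniform or prescribed subsamples (Shang et al., 2023). Thams et al. (2023) resample $o(\sqrt n)$ points to test hypotheses about a shifted distribution. For discrete laws, exact draws from a normalized power can be made from repeated values and Bernoulli factories (Keane and O'Brien, 1994; Shao et al., 2025; *Exact probability powering*, 2027). We have not found earlier work that selects a positive fraction of a continuous sample with vanishing joint error, or that identifies (2).

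The closest theory is Le Cam's comparison of experiments. On an interval, density estimation is equivalent to observing $\sqrt f$ in white noise when $s>1/2$ (Nussbaum, 1996; Brown et al., 2004), but not when $s=1/2$ (Brown and Zhang, 1998). The threshold $d/2$ appears for regression in Reiß (2008). These results suggest the factor $e^2$. However, their transformations create new points and do not give a subsample.

We borrow several ideas. Quantile coupling of cell counts is used by Brown et al. (2004), and thinning a Poisson process through its count by Angel et al. (2011). Bias reduction by Taylor expansion with independent estimators comes from functional estimation (see Koltchinskii and Li, 2023). Here it is applied to the law of a randomized decision. Our information bound uses a voting argument of the kind found in sample amplification (Axelrod et al., 2022).

### 1.2 Outline

Section 2 collects background. Section 3 states the selection problem and shows that the plug-in approach fails. Section 4 constructs the rule. Section 5 gives the main theorem, and Section 5.1 applies it to the mode. Proofs are in the Appendix.

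**Notation.** We write $\Xi=[0,1]^d$. The norm $\|\cdot\|_{C^s}$ on $\Xi$ bounds the derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. Total variation distance is TV, and $\mathsf N$ is the standard normal distribution function. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$. In upper bounds they are uniform over the class of densities. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## 2 Rejection sampling and optimal transport

Let $f$ and $g$ be known densities with $g/f$ bounded. Accept each $X_i$ independently with probability $(g/f)(X_i)/\sup(g/f)$. Given their number, the accepted points are i.i.d. with density $g$ (von Neumann, 1951). Their expected number is

$$m_{\rm or}:=n/\sup(g/f).\tag{3}$$

Our rule instead decides how many points to keep in each small cell, using optimal transport on the line.

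**Definition 2.1.** *The Wasserstein distance $W_2(P,Q)$ between laws on $\mathbb R$ is the least value of $\|X-Y\|_{L^2}$ over couplings $X\sim P$, $Y\sim Q$.*

If $P$ has no atoms, the minimum is attained by the nondecreasing map that carries $P$ to $Q$ (Villani, 2003).

**Theorem 2.1** (Rio, 2009)**.** *Let $Z_i$ be independent and centred, with $\sigma^2=\sum\mathbb EZ_i^2>0$. The $W_2$ distance between the law of $\sum Z_i$ and $\mathcal N(0,\sigma^2)$ is at most $C(\sum\mathbb EZ_i^4)^{1/2}/\sigma$, where $C$ is universal.*

**Corollary 2.1.1.** *$W_2(\mathrm{Poisson}(\lambda),\mathcal N(\lambda,\lambda))\le C$ for all $\lambda>0$.*

This is immediate for $\lambda\le1$. Otherwise, write the Poisson variable as a sum of $\lceil\lambda\rceil$ i.i.d. terms.

Two Poisson processes with intensities $\lambda_1,\lambda_2$ have Hellinger affinity $\exp(-\frac12\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2^2)$. Their laws therefore satisfy

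$$\mathrm{TV}\le\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2.\tag{4}$$

## 3 Mode seeking as a subsampling problem

A *profile* is a known $C^\infty$ function $\Phi:\Xi\times(0,\infty)\to(0,\infty)$. It defines, on $\Xi$,

$$g_f(x)=\frac{\Phi(x,f(x))}{\int_\Xi\Phi(y,f(y))\,dy},\qquad e(x,t)=\frac{t\,\partial_t\Phi(x,t)}{\Phi(x,t)},\qquad e_f(x)=e(x,f(x)).$$

The numbers $m^*(f)$ and $m_{\rm or}(f)$ are given by (2) and (3), with $g=g_f$, $e=e_f$ and suprema over $\Xi$.

A *selection rule* is a randomized procedure that returns $m$ observations $Y_1,\dots,Y_m$ with distinct indices. Its error is

$$\mathcal E(f):=\mathrm{TV}\big(\mathrm{Law}(Y_1,\dots,Y_m),\,g_f^{\otimes m}\big).$$

The law includes the randomness of both the sample and the rule.

**Assumption 3.1.** *Fix $s>0$ and $L\ge2$. One of the following holds.*

*(a) Fixed profile. The profile does not depend on $n$. The class $\mathcal F_L$ consists of the densities on $\mathbb R^d$ with $\|f\|_{C^s}\le L$ and $f\ge1/L$ on $\Xi$. In this case we put $\gamma=1$.*

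*(b) Concentrating profile. We have $s\ge2$ and $\Phi(x,t)=t^\gamma$, where $1\le\gamma=\gamma_n\le n^\beta$ for a fixed $\beta<2/(d+4)$. The class $\mathcal F_L$ consists of the densities in (a) that have a point $x^*\in[1/L,1-1/L]^d$ with*

$$f(x)\le J^*-|x-x^*|^2/L\quad\text{on }\Xi,\qquad J^*:=f(x^*).$$

In case (b), $J^*-f(x)\asymp|x-x^*|^2$, so $\int_\Xi(f/J^*)^\gamma\asymp\gamma^{-d/2}$. In both cases, therefore,

$$m^*(f)\asymp\mu:=n\gamma^{-2-d/2},$$

and $\mu$ is at least a positive power of $n$.

A first attempt is *plug-in rejection*. One computes a function $\hat w:\mathbb R^d\to[0,1]$ from one part of the sample and accepts the other observations independently with probabilities $\hat w(X_i)$. One returns the first $m$ accepted points, or reports failure if there are too few. In case (a), the usual error bound for a minimax density estimator justifies this only for $m=o(n^{2s/(2s+d)})$. No choice of estimator reaches a positive fraction of the sample.

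**Proposition 3.1.** *In case (a), let $f_0\in\mathcal F_L$ have $e_{f_0}\not\equiv1$, and let $m\ge\alpha n$ with $\alpha>0$. There is a smooth $\varphi$ with integral zero such that no sequence of plug-in rejection rules has both $\mathcal E(f_0)\to0$ and $\mathcal E(f_0+n^{-1/2}\varphi)\to0$.*

## 4 The selection rule

We first describe a rule that uses $f$ but depends on it only weakly, and then remove that dependence. If any step is undefined, the rule returns $X_1,\dots,X_m$.

Fix $\kappa\in(0,1)$ and put $b=\kappa/5$. A small $\varepsilon>0$ and a large integer $T$ are chosen in the Appendix. Let

$$\ell=\lceil n^\varepsilon\rceil,\qquad \rho=1\big/\big\lceil(n/(\gamma^2\ell^{d+2}))^{1/d}\big\rceil.$$

Divide $\Xi$ into cubic *blocks* of side $\rho$, and each block into $\ell^d$ congruent *cells*. In case (a) the blocks have side $n^{-1/d+O(\varepsilon)}$, far below the usual bandwidth $n^{-1/(2s+d)}$. Put

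$$M=n(\rho/\ell)^d\asymp\gamma^2\ell^2,\qquad S=\sqrt M\log n,\qquad\Delta=\frac{\log n}{\sqrt{M\ell^d}}.$$

**Splitting.** Use the first $\mathrm{Poisson}((1-b)n)$ observations. Split them at random into independent Poisson processes: a *main* one with intensity $\nu f$, where $\nu=(1-2b)n$, and $2T+1$ *auxiliary* ones with intensity $\nu'f$, where $\nu'=bn/(2T+1)$.

On a block $B$, let $\psi$ be the vector of polynomials of degree less than $s$ obtained by rescaling a fixed orthonormal basis on $\Xi$. It is orthonormal for the uniform probability on $B$. Write

$$F_\vartheta=\vartheta\cdot\psi,\qquad\theta=\rho^{-d}\int_Bf\psi.$$

The $j$-th auxiliary process gives the unbiased estimator $\xi_j=(\nu'\rho^d)^{-1}\sum_{X\in B}\psi(X)$ of $\theta$, for $j=0,\dots,2T$.

**Pilot.** Put $\hat f=F_{\xi_0}$ on each block, and let $\Psi=\hat c\,\Phi$, where

$$\hat c=(1-b)\nu\Big/\sup_{x\in\Xi}\frac{\Phi(x,\hat f(x))\max\{1,e(x,\hat f(x))^2\}}{\hat f(x)}.$$

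We aim to thin the main process to a Poisson process with intensity $\Psi(x,f(x))$. A block is *active* if $\sup_B\Psi(x,\hat f(x))\ge n^{-s/d}$. Nothing is kept outside the active blocks.

### 4.1 Transporting the counts

Fix a cell $c$ of an active block. For $\vartheta$ in the ball $\mathcal B=\{|\vartheta-\xi_0|\le\Delta\}$, define

$$\Lambda_\vartheta=\nu\int_cF_\vartheta,\qquad G_\vartheta=\frac1{1-b/2}\int_c\Psi(x,F_\vartheta(x))\,dx.$$

A subscript $0$ means $\vartheta=\xi_0$. Let $P_\vartheta$ be the $\mathrm{Poisson}(\Lambda_\vartheta)$ law conditioned on $|k-\Lambda_0|\le S$. Let $Q_\vartheta$ be the $\mathrm{Poisson}(G_\vartheta)$ law conditioned on $|k-G_0|\le S/\gamma$.

Let $e_0$ be the value of $e(x,\hat f(x))$ at the centre of $c$. Take a standard bivariate normal pair $(U,V)$ with correlation

$$r=e_0\sqrt{G_0/\Lambda_0}.\tag{5}$$

Transport $U$ monotonically to $N\sim P_0$, and $V$ monotonically to $K\sim Q_0$. The two constraints in (2) appear here: we need $K\le N$, and we need $|r|\le1$. Define

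$$\widetilde Q_\vartheta(k)=\sum_jP_\vartheta(j)\,\mathbb P(K=k\mid N=j),\qquad R_\vartheta=Q_\vartheta/\widetilde Q_\vartheta,\qquad\tau=\ell^{-1/4}.$$

The rule has four steps.

1. If the main process has $N_c$ points in $c$, draw $K_c$ from the law of $K$ given $N=N_c$.
2. Keep $K_c$ with probability $(1-\tau)R_\theta(K_c)$. Otherwise replace it by an independent draw from $Q_\theta$. Retain that many points of the cell, chosen uniformly.
3. Keep each retained point $x$ independently with probability $p_\theta(x)$, where
$$p_\vartheta(x)=\frac{\Psi(x,F_\vartheta(x))\,\Lambda_\vartheta}{\nu F_\vartheta(x)\,G_\vartheta}.$$
4. Return a uniformly chosen ordered $m$-tuple of the survivors from all blocks.

Step 1 uses only the data. Steps 2 and 3 correct its error, and they use the unknown $\theta$. The choice (5) makes the correction in Step 2 insensitive to $\theta$.

**Lemma 4.1.** *Suppose $\varepsilon$ is small, $n$ is large, and $\theta\in\mathcal B$ in every block. Then, in every cell of an active block, $|r|<1$, the support of $Q_0$ lies to the left of that of $P_0$, and*

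$$\mathbb E\,\big|\nabla_\vartheta\log R_\vartheta(K)|_{\vartheta=\xi_0}\big|^2\lesssim M/\ell^2.$$

For comparison, the count $N_c$ carries Fisher information of order $M$.

### 4.2 Removing the unknown parameter

Substituting $\xi_0$ for $\theta$ would leave a small error in each block, and there are too many blocks to ignore it. The next lemma simulates weakly dependent decisions to arbitrarily high order.

**Lemma 4.2.** *Let $\mathcal B\subset\mathbb R^q$ be the ball of radius $\Delta$ about a fixed point $\xi_0$. For $\vartheta\in\mathcal B$, let $\Pi_\vartheta=\bigotimes_i\pi^i_\vartheta$ be a finite product of positive probability vectors on finite sets, smooth in $\vartheta$. Let $\Delta'\ge\Delta$ and $T\ge2$. Suppose that, for all $\vartheta\in\mathcal B$ and all multi-indices with $1\le|\alpha|\le T$, the variables $u_{i,\alpha}=\Delta'^{|\alpha|}\partial^\alpha\pi^i_\vartheta/\pi^i_\vartheta$ satisfy*

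$$|u_{i,\alpha}|\le1,\qquad\sum_i\mathbb E_{\Pi_\vartheta}u_{i,\alpha}^2\le1.\tag{6}$$

*Let $\xi_1,\dots,\xi_T$ be independent, with mean $\theta\in\mathcal B$ and $\mathbb E|\xi_j-\theta|^T\le\Delta^T$. Let $\widehat\Pi$ be the normalized positive part of*

$$\widetilde\Pi=\sum_{j=0}^{T-1}\frac1{j!}D^j\Pi_{\xi_0}[\xi_1-\xi_0,\dots,\xi_j-\xi_0].$$

*Then $\|\mathbb E\widehat\Pi-\Pi_\theta\|_1\le C_{q,T}(\Delta/\Delta')^T$.*

Given the earlier steps, the decisions in Step 2 to keep or replace the counts of a block have such a product law. So do the decisions in Step 3. **The final rule** draws these decisions from $\widehat\Pi$, using $\xi_1,\dots,\xi_T$ for Step 2 and $\xi_{T+1},\dots,\xi_{2T}$ for Step 3. It makes no use of $f$.

## 5 Consistency and optimality

**Theorem 5.1.** *Suppose Assumption 3.1 holds, and fix $\kappa\in(0,1)$.*

1. *For every $\eta>0$, the constants $\varepsilon$ and $T$ can be chosen so that, for all $f\in\mathcal F_L$ and $m\le(1-\kappa)m^*(f)$, the rule of Section 4 satisfies*
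$$\mathcal E(f)\le C\,n^\eta\,\mu^{1/2-s/d}\,\gamma^{1-s/2}.\tag{7}$$
*If $s>d/2$ and $\eta$ is small, the bound tends to zero.*

2. *Let $f_0\in\mathcal F_L$ and $m\ge(1+\kappa)m^*(f_0)$. In case (b), assume also $\beta<2/(2s+d)$. For every sequence of selection rules there are $f_n\in\mathcal F_{2L}$ with $\|f_n-f_0\|_{C^s}\to0$ and $\mathcal E(f_n)\to1$. If $|e_{f_0}|\ge1$ on $\Xi$, this also holds for procedures that may return points outside the sample.*

3. *In case (a), let $s\le d/2$, let $f_0\in\mathcal F_L$ have $e_{f_0}\not\equiv1$, and let $m\ge\alpha n$ with $\alpha>0$. For every $\zeta>0$ and every sequence of selection rules,*
$$\liminf_{n\to\infty}\ \sup\{\mathcal E(f):f\in\mathcal F_{2L},\ \|f-f_0\|_{C^s}\le\zeta\}>0.$$
*The limit is $1$ if $s<d/2$.*

In case (a), the bound (7) is $Cn^{1/2-s/d+\eta}$. It controls the joint law of all the selected points, whose number can be of order $n$.

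**Corollary 5.1.1.** *Let $s>d/2$. In the sense of parts 1 and 2 of Theorem 5.1, the largest number of observations that can be selected is asymptotically:*

- *$m_{\rm or}(f)$, when the target is a prescribed smooth positive density on $\Xi$;*
- *$m_{\rm or}(f)/\max\{1,p^2\}$, when the target is proportional to $f^p$ for a fixed $p\in\mathbb R$;*
- *$n\int_\Xi f^\gamma\big/\big(\gamma^2(J^*)^{\gamma-1}\big)$ in case (b), when $\beta<2/(2s+d)$.*

Indeed, the elasticities are $0$, $p$ and $\gamma$. Flattening a sample therefore costs nothing beyond rejection sampling, whereas sharpening it costs the square of the exponent. For sharpening, allowing new points brings no gain.

### 5.1 Back to the mode

In case (b), the selected points lie at distance of order $\gamma^{-1/2}$ from $x^*$. Knowing $f$, one obtains about $n\gamma^{-d/2}$ of them. This supply runs out at distance $n^{-1/d}$, the scale of the maximizer in (1). The number $m^*\asymp n\gamma^{-2-d/2}$ runs out at distance $n^{-1/(d+4)}$, the minimax rate for the mode with two derivatives. The factor $\gamma^2$ thus matches the gap between these two scales. For $s=2$ and $d\le3$, Theorem 5.1 is sharp down to the second scale, up to an arbitrarily small power of $n$.

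With three derivatives, the rule yields a Gaussian sample in any dimension.

**Proposition 5.1.** *Consider case (b) with $s=3$ and any $d$. Let $\gamma=w_nn^{2/(d+6)}$ with $1\le w_n\le\log n$, and let $m=\lfloor c\mu\rfloor$ for a small constant $c=c(d,L)$. Put $\Sigma=J^*(-\nabla^2f(x^*))^{-1}$. The rule of Section 4 can be tuned so that, uniformly over $\mathcal F_L$:*

1. *If $w_n=1$, the mean of the selected points is $x^*+O_{\mathbb P}(n^{-2/(d+6)})$.*
2. *If $w_n\to\infty$, then*
$$\mathrm{TV}\big(\mathrm{Law}(Y_1,\dots,Y_m),\ \mathcal N(x^*,\Sigma/\gamma)^{\otimes m}\big)\to0.$$
*Hotelling's ellipsoid computed from these points is then an asymptotically exact confidence set for $x^*$, with diameter $O_{\mathbb P}(w_n^{(d+2)/4}n^{-2/(d+6)})$.*

The rate in part 1 is the known minimax rate (Tsybakov, 1990). The new statement is the Gaussian reduction in part 2.

## A Proofs of Lemmas and Theorems

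### A.1 Proofs for the selection rule

We have $\rho\sqrt\gamma\asymp(\ell^{d+2}/\mu)^{1/d}$. Take $\varepsilon$ small enough that this is $O(n^{-c})$ for some $c>0$. Then $\gamma(\Delta+\rho^s)\to0$ in both cases.

#### A.1.1 Proof of Lemma 4.1

The vector $\psi$ is bounded and varies by $O(1/\ell)$ on a cell. Taylor's theorem gives $|f-F_\theta|\lesssim\rho^s$ on each block.

Moving $t$ by $O(\Delta+\rho^s)$ from $\hat f(x)$ changes each of $t$, $\Phi(x,t)$ and $\max\{1,e(x,t)^2\}$ by a factor $1+o(1)$. For such $t$, the definition of $\hat c$ gives

$$\Psi(x,t)\max\{1,e(x,t)^2\}\le(1-b+o(1))\,\nu t.\tag{8}$$

It also gives

$$\int_\Xi\Psi(x,f(x))\,dx=(1-b+o(1))(1-2b)\,m^*(f).\tag{9}$$

**Active blocks.** In case (b), (8) implies

$$\Psi(x,f(x))\lesssim n(f(x)/J^*)^\gamma\le n\exp(-\gamma|x-x^*|^2/L^2).$$

Active blocks therefore lie within $C\sqrt{\log n/\gamma}$ of $x^*$. Since $\nabla f$ is Lipschitz and vanishes at $x^*$, the density varies on such a block by $O(\rho\sqrt{\log n/\gamma})=o(1/\gamma)$.

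In both cases, then, the active blocks have total volume $O((\log n/\gamma)^{d/2})$, and $F_\vartheta$ varies by $O(1/\gamma)$ on each of them. As $F_\vartheta$ is a polynomial of bounded degree, it varies by $O(1/(\gamma\ell))$ on a cell.

Consequently, $F_\vartheta(x)$ and $\Psi(x,F_\vartheta(x))$ are constant on a cell up to factors $1+O(1/\ell)$, and $e(x,F_\vartheta(x))=e_0+O(1/\ell)$. The gradients $\nabla\log\Lambda_\vartheta$ and $\nabla\log G_\vartheta$ are weighted averages over the cell of $\psi/F_\vartheta$ and $e\psi/F_\vartheta$. For every $x\in c$ and $\vartheta\in\mathcal B$, this yields

$$\nabla\log\Lambda_\vartheta=\frac{\psi(x)}{F_\vartheta(x)}+O(1/\ell),\qquad\nabla\log G_\vartheta=e_0\frac{\psi(x)}{F_\vartheta(x)}+O(\gamma/\ell).\tag{10}$$

**The coupling.** Since $1-b<(1-b/2)^2$, inequality (8) gives

$$G_0\max\{1,e_0^2\}\le(1-b/2)\Lambda_0.$$

Thus $|r|<1$ and $G_0\lesssim M/\gamma^2\asymp\ell^2$. Because $\Lambda_0\asymp M$ and $S=o(M)$, the supports are ordered as claimed.

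On $\mathcal B$ we have $|\Lambda_\vartheta-\Lambda_0|=o(\sqrt M)$ and $|G_\vartheta-G_0|=o(\sqrt M/\gamma)$. By Poisson tail bounds, the conditioning in $P_\vartheta$ and $Q_\vartheta$ removes negligible mass. The fourth moments are polynomial in $n$, so it changes $W_2$ by $o(1)$. Corollary 2.1.1 now gives

$$\|N-\Lambda_0-\sqrt{\Lambda_0}\,U\|_2+\|K-G_0-\sqrt{G_0}\,V\|_2\lesssim1.$$

The variable $K$ is a function of $V$, and $\mathbb E[\sqrt{\Lambda_0}\,U\mid V]=e_0\sqrt{G_0}\,V$ by (5). Since $|e_0|\lesssim\gamma$, it follows that

$$\big\|\mathbb E[N-\mathbb EN\mid K]-e_0(K-\mathbb EK)\big\|_2\lesssim\gamma.\tag{11}$$

At $\vartheta=\xi_0$, differentiation gives

$$\nabla\log R_\vartheta(K)=(K-\mathbb EK)\,\nabla\log G_\vartheta-\mathbb E[N-\mathbb EN\mid K]\,\nabla\log\Lambda_\vartheta.$$

By (10), (11) and $\|K-\mathbb EK\|_2\lesssim\ell$, its $L^2$ norm is $O(\gamma)=O(\sqrt M/\ell)$. □

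#### A.1.2 Proof of Lemma 4.2

Each $u_{i,\alpha}$ has mean zero. The variable $\Delta'^{|\alpha|}\partial^\alpha\log\pi^i_\vartheta$ equals $u_{i,\alpha}$ plus a polynomial in the $u_{i,\alpha'}$ with no constant or linear term. By (6), these variables are bounded, and the sums over $i$ of their absolute means and of their second moments are bounded. They are independent in $i$.

Rosenthal's inequality therefore bounds every moment of $\Delta'^{|\alpha|}\partial^\alpha\log\Pi_\vartheta$. Since $\partial^\alpha\Pi_\vartheta/\Pi_\vartheta$ is a polynomial in the logarithmic derivatives,

$$\|\partial^\alpha\Pi_\vartheta/\Pi_\vartheta\|_{L^T(\Pi_\vartheta)}\lesssim\Delta'^{-|\alpha|}\qquad(|\alpha|\le T,\ \vartheta\in\mathcal B).\tag{12}$$

The signed vector $\widetilde\Pi$ has total mass one. By independence, its expectation is the Taylor polynomial of $\Pi$ at $\xi_0$, evaluated at $\theta$. The integral form of the remainder and (12) give

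$$\|\mathbb E\widetilde\Pi-\Pi_\theta\|_1\lesssim(\Delta/\Delta')^T.$$

Write $\widetilde\Pi=(1+Z)\Pi_{\xi_0}$. By (12) and independence, the $L^T$ norm of $Z$, taken over $\Pi_{\xi_0}$ and the $\xi_j$, is $O(\Delta/\Delta')$. Since $(1+Z)_-\le|Z|^T$, the negative part of $\widetilde\Pi$ has expected mass $O((\Delta/\Delta')^T)$. Finally, $\|\widehat\Pi-\widetilde\Pi\|_1$ is twice the mass of that negative part. □

### A.2 Proofs of consistency

*Proof of Theorem 5.1, part 1.* Decrease $\varepsilon$ so that $\ell^{s(d+2)/d}\lesssim n^{\eta/2}$, and choose $T\ge2$ with $n\ell^{-T/10}\le n^{-s/d}$. The right side of (7) is at least a constant times $n^{-s/d}$, so errors of that order may be ignored.

**Reduction to polynomials.** The Poisson sample size exceeds $n$ with negligible probability. By Bernstein's inequality, $\theta\in\mathcal B$ in all blocks except with negligible probability. Condition on such a pilot.

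On the active blocks, replace $f$ by $F_\theta$ in the main process, the remaining auxiliary processes and the target intensity $\Psi(x,f(x))$. By (8), $|\partial_t\sqrt\Psi|^2=\Psi e^2/(4t^2)\lesssim n$. So (4) bounds the total cost of these replacements by a constant times

$$\sqrt n\,(\log n/\gamma)^{d/4}\rho^s\lesssim n^\eta\mu^{1/2-s/d}\gamma^{1-s/2}.$$

The target has mass $O(n^{-s/d})$ on the inactive blocks. The active blocks are independent, and we treat one at a time.

**The rule with $\theta$ known.** Up to negligible error, the counts $N_c$ are independent with laws $P_\theta$. Then $K_c\sim\widetilde Q_\theta$, and after Step 2 the count has law

$$(1-\tau)R_\theta\widetilde Q_\theta+\tau Q_\theta=Q_\theta.$$

We check below that the probabilities in Steps 2 and 3 lie in $(0,1)$. By Lemma 4.1, the new count is less than $N_c$.

Given the counts, the positions in a cell are i.i.d. with density $\nu F_\theta/\Lambda_\theta$. Up to negligible error, the retained points therefore form a Poisson process with intensity $G_\theta\nu F_\theta/\Lambda_\theta$. Step 3 turns this intensity into $\Psi(x,F_\theta(x))$.

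**Scales for Lemma 4.2.** Put

$$\Delta'=\ell^{1/10}\Delta,\qquad\omega=\Delta'S=\ell^{1/10-d/2}\log^2n,$$

so that $\omega=o(\tau)$. The moment condition holds because $\mathbb E|\xi_j-\theta|^T\lesssim(M\ell^d)^{-T/2}$. It remains to verify (6).

Call a positive function of $\vartheta$ *$a$-tame* if its logarithmic derivatives of each order $j\ge1$ are $O(a^j)$. This is equivalent to $|\partial^\alpha u|\lesssim a^{|\alpha|}u$ for all $\alpha$. Hence uniform tameness is preserved by sums and integrals, as well as by products and quotients of two functions.

The functions $\Lambda_\vartheta$ and $F_\vartheta(x)$ are $1$-tame, while $G_\vartheta$ and $\Psi(x,F_\vartheta(x))$ are $\gamma$-tame. Moreover,

$$P_\vartheta(k)\propto P_0(k)(\Lambda_\vartheta/\Lambda_0)^{k-\Lambda_0},\qquad Q_\vartheta(k)\propto Q_0(k)(G_\vartheta/G_0)^{k-G_0}.$$

The exponents are bounded by $S$ and $S/\gamma$, and $\gamma\le S$. Thus $P_\vartheta$, $Q_\vartheta$, $\widetilde Q_\vartheta$ and $R_\vartheta$ are $S$-tame.

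**Step 2.** Since $R_0=1$, we have $R_\vartheta=1+O(\omega)$. The probability of replacing a count is therefore of order $\tau$. Also $\widetilde Q_\theta\le2Q_0$.

Let $v_c=|\nabla\log R_\vartheta(K_c)|$ at $\vartheta=\xi_0$. The $v_c$ are independent and $O(S)$, and $\mathbb Ev_c^2\lesssim M/\ell^2$ by Lemma 4.1. By Bernstein's inequality, except with negligible probability,

$$\sum_cv_c^2\lesssim M\ell^{d-2}+S^2\log^2n.$$

Condition on such counts, and put $z_c=\Delta'v_c+\omega^2$. Then

$$z_c\lesssim\omega,\qquad\sum_cz_c^2\lesssim\ell^{-9/5}\log^2n+\omega^2\log^2n+\ell^d\omega^4\lesssim\ell^{-3/5}\log^8n.$$

Tameness gives $\Delta'^{|\alpha|}|\partial^\alpha R_\vartheta(K_c)|\lesssim z_c$ on $\mathcal B$ for $|\alpha|\ge1$. For $|\alpha|=1$, this uses the mean value theorem from $\xi_0$.

The outcome "keep" has probability $(1-\tau)R_\vartheta(K_c)$, and $|u_{c,\alpha}|\lesssim z_c$ there. The outcome "replace by $k$" has probability $(1-(1-\tau)R_\vartheta(K_c))\,Q_\vartheta(k)$, and $|u_{c,\alpha}|\lesssim z_c/\tau+\omega$ there. Both bounds tend to zero, and

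$$\sum_c\mathbb Eu_{c,\alpha}^2\lesssim\tau^{-1}\sum_cz_c^2+\ell^d\tau\omega^2\lesssim\ell^{-7/20}\log^8n+\ell^{-1/20}\log^4n\to0.$$

So (6) holds.

**Step 3.** Because $F_\vartheta$ and $\Psi(x,F_\vartheta)$ are nearly constant on a cell, $p_\vartheta(x)=1-b/2+O(1/\ell)$. This stays away from $0$ and $1$. The function $p_\vartheta(x)$ is $\gamma$-tame, and (10) gives $|\nabla\log p_\vartheta(x)|\lesssim\gamma/\ell$.

Since $\Delta'\gamma\lesssim1/\ell$, every $u_{i,\alpha}$ is $O(\Delta'\gamma/\ell)$. A block has $O(\ell^{d+2})$ retained points, so

$$\sum_iu_{i,\alpha}^2\lesssim\ell^{d+2}(\Delta'\gamma/\ell)^2\lesssim\ell^{-9/5}\log^2n\to0.$$

So (6) holds here too.

**Conclusion.** Each step uses fresh auxiliary processes, so Lemma 4.2 applies conditionally on the earlier steps. It costs $O(\ell^{-T/10})$ per block, and there are $O(n)$ blocks.

The survivors are thus within the bound (7) of a Poisson process with intensity $\hat c\,\Phi(x,f(x))$. By (9), its mass is at least $(1-4b)m^*(f)$, whereas $m\le(1-5b)m^*(f)$. It has at least $m$ points except with negligible probability. A random ordered $m$-tuple of them has law $g_f^{\otimes m}$, whatever the value of $\hat c$. Averaging over the pilot proves (7). □

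*Proof of Proposition 5.1.* Choose $c$ so that $m\le m^*(f)/2$ on $\mathcal F_L$, and take $\kappa=1/2$. We have $\mu/\gamma=w_n^{-3-d/2}\le1$. The bound (7) is therefore $O(n^\eta\mu^{-3/d})=o(1)$ for small $\eta$. We may assume that the $Y_j$ are i.i.d. with density $g_f$.

Put $z=\sqrt\gamma(x-x^*)$. The functions $(f/J^*)^\gamma\mathbf 1_\Xi$ and $\exp(-z^\top\Sigma^{-1}z/2)$ are both at most $e^{-c'|z|^2}$. On $\Xi$ their logarithms differ by $O(|z|^3/\sqrt\gamma)$, and outside $\Xi$ we have $|z|\ge\sqrt\gamma/L$. So the two functions, and also their square roots, differ everywhere by $O(\gamma^{-1/2}|z|^3e^{-c'|z|^2/2})$.

It follows that $g_f$ has mean $x^*+O(1/\gamma)$ and covariance $O(1/\gamma)$. Its Hellinger distance from $\mathcal N(x^*,\Sigma/\gamma)$ is $O(\gamma^{-1/2})$.

The sample mean therefore has error $O_{\mathbb P}(\gamma^{-1}+(\gamma m)^{-1/2})$, which proves part 1. The product laws differ by $O(\sqrt{m/\gamma})$ in total variation, which tends to zero when $w_n\to\infty$. For a Gaussian sample, Hotelling's ellipsoid is exact and has diameter $O_{\mathbb P}((\gamma m)^{-1/2})$. This proves part 2. □

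### A.3 Proofs of the impossibility results

Write $g_0=g_{f_0}$ and $e=e_{f_0}$. Fix a nonzero smooth function supported inside the unit cube, with integral zero and absolute value at most one. For a cube $A\subset\Xi$ divided into $H$ congruent subcubes $c$, let $\varphi_c$ be its copy on $c$, obtained by translating and dilating the argument. For $\sigma\in\{\pm1\}^H$, put

$$\varphi_\sigma=\sum_c\sigma_c\varphi_c,\qquad f_\sigma=f_0+a\varphi_\sigma.$$

If the subcubes have side $h$, then $\|f_\sigma-f_0\|_{C^s}\lesssim ah^{-s}$. We give $\sigma$ the uniform prior.

*Proof of Theorem 5.1, part 2.* Dropping coordinates cannot increase the error, so take $m=\lceil(1+\kappa)m^*(f_0)\rceil$. Choose an interior point $x_0$, equal to $x^*$ in case (b), at which

$$\frac{m\,g_0(x_0)}{n\,f_0(x_0)}\max\{1,e(x_0)^2\}\longrightarrow t^2>1.$$

Suppose first that $|e(x_0)|<1$, which can happen only in case (a). On a small fixed ball about $x_0$, the expected number of target points exceeds the expected number of observations by a fixed factor. A selection rule cannot return more points in the ball than the sample contains. The law of large numbers gives $\mathcal E(f_0)\to1$.

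Now suppose $|e(x_0)|\ge1$. Let $\delta=\gamma^{-1/2}/\log n$ and $A=x_0+\delta[1,2]^d$. Keep $H$ fixed, and define $a$ by $na^2\int\varphi_c^2=f_0(x_0)$.

Then $a\delta^{-s}\asymp(n\delta^{2s+d})^{-1/2}\to0$, using the restriction on $\beta$ in case (b). Hence $\|f_\sigma-f_0\|_{C^s}\to0$ and $\gamma a\to0$. In case (b), $a=o(\delta^2)$ and $A$ is at distance at least $\delta$ from $x^*$, so the mode does not move. Thus $f_\sigma\in\mathcal F_{2L}$ for large $n$.

On $A$, the functions $f_0$, $g_0$ and $e$ equal their values at $x_0$ up to factors $1+o(1)$, and $\int_Ag_0\to0$. Put

$$h_\sigma=f_\sigma/f_0-1,\qquad h'_\sigma=\Phi(\cdot,f_\sigma)/\Phi(\cdot,f_0)-1=(1+o(1))\,e(x_0)\,h_\sigma.$$

Both tend to zero uniformly, and

$$n\int h_\sigma h_{\sigma'}f_0\to\sigma\cdot\sigma',\qquad m\int h'_\sigma h'_{\sigma'}g_0\to t^2\,\sigma\cdot\sigma'.$$

By Cauchy–Schwarz on $A$, $\int h'_\sigma g_0=o(m^{-1/2})$. Normalizing the target therefore does not affect the second limit.

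The central limit theorem shows that the likelihood ratios of $(f_\sigma^{\otimes n})_\sigma$ against $f_0^{\otimes n}$ converge jointly in law to those of $\mathcal N(\sigma,I)$ against $\mathcal N(0,I)$. Those of $(g_{f_\sigma}^{\otimes m})_\sigma$ converge to those of $\mathcal N(t\sigma,I)$. The limits have mean one, so the ratios are uniformly integrable. As the parameter set is finite, Bayes success probabilities converge.

Fix $p$ with $\mathsf N(1)<p<\mathsf N(t)$, and consider the task of guessing at least $pH$ signs correctly. In either Gaussian model, the signs are independent given the data, so guessing each by the sign of its coordinate is optimal. The limiting success probabilities are

$$\mathbb P\big(\mathrm{Bin}(H,\mathsf N(1))\ge pH\big)\quad\text{and}\quad\mathbb P\big(\mathrm{Bin}(H,\mathsf N(t))\ge pH\big).$$

Applying the optimal guess for the target to the output of any procedure gives a guess based on the original sample. Hence $\liminf_n\max_\sigma\mathcal E(f_\sigma)$ is at least the difference between these two probabilities. The difference tends to $1$ as $H\to\infty$, and a diagonal choice of $H$ gives $f_n$. This argument did not require the output to be a subsample. □

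*Proof of Theorem 5.1, part 3.* Choose a fixed cube $A$ on which $e-1$ has constant sign and is bounded away from zero. Suppose the sign is positive; otherwise change the sign of the statistic below.

Take $H\sim n/\lambda$, where $\lambda>0$ is a small constant. Let $a$ be a small constant times $H^{-s/d}$, so that $f_\sigma\in\mathcal F_{2L}$ and $\|f_\sigma-f_0\|_{C^s}\le\zeta$. Then $a\to0$ and $\liminf a\sqrt n>0$. If $s<d/2$, then $a\sqrt n\to\infty$. Define

$$W=\sum_{j=1}^m\Big(\varphi_\sigma(Y_j)-a\,\frac{\varphi_\sigma(Y_j)^2}{f_0(Y_j)}\Big),$$

with summands equal to zero outside $A$.

**Under the target.** We have $g_{f_\sigma}\propto g_0(1+ae\varphi_\sigma/f_0+O(a^2))$, so

$$\mathbb E[W\mid\sigma]=ma\int g_0(e-1)\frac{\varphi_\sigma^2}{f_0}+O(ma^2)+O\Big(m\Big|\int g_0\varphi_\sigma\Big|\Big).$$

The first integral is at least a constant $c_0>0$ that does not depend on $\lambda$. By continuity of $g_0$, the last integral has second moment $\sum_c(\int g_0\varphi_c)^2=o(1/H)$ under the prior. Both error terms are thus $o_{\mathbb P}(ma)$.

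The summands of $W$ are bounded, with variance bounded below. The Berry–Esseen theorem gives, for some $c_1>0$,

$$\mathbb P(W>c_0ma/2)\ge\mathsf N(c_1a\sqrt m)-o(1).\tag{13}$$

**Under a selection rule.** Given the sample and the selection, the signs are independent, with means

$$\bar\sigma_c=\tanh\sum_{X_i\in c}\operatorname{artanh}\frac{a\varphi_c(X_i)}{f_0(X_i)}.$$

Let $N_c$ be the number of observations in $c$. Always $|\bar\sigma_c|\lesssim aN_c$. If $c$ contains a single observation $x$, then $\bar\sigma_c=a\varphi_c(x)/f_0(x)$, and $c$ contributes nothing to the conditional mean of $W$. That mean is therefore $O(a\sum_cN_c(N_c-1))$.

The last sum counts ordered pairs in a common subcube. It has mean $O(\lambda n)$ and variance $O(n)$. For small $\lambda$, the conditional mean of $W$ is thus at most $c_0ma/4$ with probability tending to one.

The centred part of $W$ is $\sum_c(\sigma_c-\bar\sigma_c)b_c$, where $b_c=\sum_j\varphi_c(Y_j)$ and $|b_c|\le N_c$. With probability tending to one, $\sum N_c^2\lesssim n$ and $\max N_c\le\log n$.

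If $s<d/2$, Chebyshev's inequality gives $\mathbb P(W>c_0ma/2)\to0$. If $s=d/2$, this probability is at most $1/2+o(1)$. To see this, use Chebyshev's inequality when the conditional variance is at most $\sqrt n$, and the Berry–Esseen theorem otherwise.

The two probabilities of $\{W>c_0ma/2\}$ differ by at most the average of $\mathcal E(f_\sigma)$ over $\sigma$. Comparing with (13) proves the claim. □

*Proof of Proposition 3.1.* Take a nonzero smooth $\varphi$ with integral zero, supported in a small cube on which $e\ne1$. Put $\chi=\varphi/f_0$ on that cube and $\chi=0$ elsewhere. Let $f_1=f_0+n^{-1/2}\varphi$ and $g_1=g_{f_1}$, and let $q_i$ be the random density proportional to $\hat wf_i$, for $i=0,1$.

Suppose both errors tend to zero. Then the failure probabilities tend to zero. Given $\hat w$ and success, the output is i.i.d. with density $q_i$. Hence $\mathrm{TV}(\mathbb E_{f_i}q_i^{\otimes m},g_i^{\otimes m})\to0$.

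Let $u$ be bounded and measurable. Comparing the sample means of $u$ and $u^2$ under these two laws shows that $\mathrm{Var}_{q_i}u\to v:=\mathrm{Var}_{g_0}u$ in probability. Put $B_i=\sqrt m\int u(q_i-g_i)$.

The characteristic function of $m^{-1/2}\sum_j(u(Y_j)-\int ug_i)$ at $t$ is $\exp(-vt^2/2)+o(1)$ under the target. Under the mixture it is $\exp(-vt^2/2)\,\mathbb E\exp(\mathrm itB_i)+o(1)$. Thus $B_i\to0$ in probability under $f_i$. The laws $f_0^{\otimes n}$ and $f_1^{\otimes n}$ are mutually contiguous, so both limits hold under $f_0$.

On the other hand, direct expansion gives

$$\sqrt n\int u(q_1-q_0)\to\mathrm{Cov}_{g_0}(u,\chi),\qquad\sqrt n\int u(g_1-g_0)\to\mathrm{Cov}_{g_0}(u,e\chi),$$

the first in probability. Since $m\ge\alpha n$, the two limits must agree. Taking $u=(e-1)\chi$ gives $\mathrm{Var}_{g_0}u=0$. This is impossible, because $u$ is continuous and nonconstant on $\Xi$. □

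## References

O. Angel, A. Holroyd, and T. Soo. Deterministic thinning of finite Poisson processes. *Proceedings of the American Mathematical Society*, 139:707–720, 2011.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *arXiv:2201.04315*, 2022.

I. Bayramoglu. Minimum-spacing midpoints and their application to mode estimation. *arXiv:2612.18415*, 2026.

L. Brown, A. Carter, M. Low, and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *The Annals of Statistics*, 32:2074–2097, 2004.

L. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *The Annals of Statistics*, 26:279–287, 1998.

S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems*, 27:2555–2563, 2014.

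*Exact probability powering from samples alone at the collision scale.* arXiv:2612.47133, 2027.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript.

U. Grenander. Some direct estimates of the mode. *The Annals of Mathematical Statistics*, 36:131–138, 1965.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219, 1994.

G. Kollios, D. Gunopulos, N. Koudas, and S. Berchtold. Efficient biased sampling for approximate clustering and outlier detection in large data sets. *IEEE Transactions on Knowledge and Data Engineering*, 15:1170–1187, 2003.

V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, 24:2399–2430, 1996.

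E. Parzen. On estimation of a probability density function and mode. *The Annals of Mathematical Statistics*, 33:1065–1076, 1962.

M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *The Annals of Statistics*, 36:1957–1982, 2008.

E. Rio. Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45:802–817, 2009.

B. Shang, D. Apley, and S. Mehrotra. Diversity subsampling: custom subsamples from large data sets. *INFORMS Journal on Data Science*, 2:161–182, 2023.

C. Shao, D. Li, F. Meng, and J. Zhou. Continuous autoregressive language models. *arXiv:2510.27688*, 2025.

N. Thams, S. Saengkyongam, N. Pfister, and J. Peters. Statistical testing under distributional shifts. *Journal of the Royal Statistical Society, Series B*, 85:597–663, 2023.

A. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26:31–37, 1990.

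C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.
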